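# The Price of Pessimism in Temporal Logics over Finite Traces with Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula of the probabilistic temporal logic PLTL$_f$ has many models, and the known procedure for finding its most likely traces chooses among them optimistically. We determine the cost of choosing pessimistically, where a model gives a trace the total probability of the branches that carry it. There are two pessimistic values, since the trace may be selected before or after the model. Comparing them with $2^{-k}$, for $k$ in binary, is NExpTime-complete and 2ExpTime-complete, respectively. The second problem is ExpSpace-complete if a multiplicative gap is promised, for gaps ranging from 2 to a doubly exponential function of the formula size. These lower bounds need only five probabilistic subformulas, a case in which the optimistic procedure takes exponential time. If the threshold is instead a fraction written in binary, both problems are ExpTime-complete.

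## Introduction

Linear temporal logic over finite traces (De Giacomo and Vardi 2013) is a standard language for describing processes that terminate. Maggi, Montali, and Peñaloza (2020) added a constructor that bounds the probability of what happens next. The resulting logic is called PLTL$_f$, and a fragment of it underlies probabilistic declarative process mining (Alman et al. 2022). Its central quantitative task is to find the *most likely trace*. Maggi et al. solve this task optimistically, evaluating each trace in the model most favourable to it. Their procedure takes exponential time when the number of probabilistic subformulas is bounded.

An optimistic answer says what some model permits, whereas a guarantee must hold in all models. Maggi et al. suggest that the pessimistic version yields to the same method, with minima replacing maxima. To our knowledge, its complexity has not been studied. Unlike two maxima, a maximum and a minimum do not commute, so there are two questions. The *trace-first* value is the largest probability that one fixed trace has in every model. The *model-first* value is the largest probability that every model gives to some trace. The former says how well the process can be predicted from the formula alone. The latter says how predictable the process must be to someone who knows its model.

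Our main contribution is a set of lower bounds for these values, with thresholds $2^{-k}$ and $k$ in binary. The trace-first problem is NExpTime-hard. The model-first problem is 2ExpTime-hard, and it stays ExpSpace-hard under a doubly exponential gap. All three bounds hold for satisfiable formulas with five probabilistic subformulas and one until. Thus no adaptation of the optimistic procedure can keep its running time. This is unconditional for the model-first value, and holds for the trace-first value unless ExpTime = NExpTime. Throughout, we add the probabilities of branches that carry the same trace. Without this convention, both values degenerate.

Our second contribution is to match each bound. The model-first value ranges over models of unbounded depth, so even its computability needs an argument. We show that each value can be computed, or found to be at most $1/m$, in time exponential in the formula and polynomial in $m$. Hence hardness beyond ExpTime arises only for very small probabilities, such as those of long traces.

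The closest problems in other settings are the most probable string of a probabilistic automaton (Casacuberta and de la Higuera 2000; de la Higuera and Oncina 2011), where the distribution is fixed, and control improvisation (Fremont, Donzé, and Seshia 2017), where one seeks a distribution on a language that makes no word too likely. Our 2ExpTime bound passes through iterated linear constraints. These are known to be ExpTime-hard when the number of iterations is written in binary (arXiv:2612.43040, Appendix G, building on Balaji et al. 2019; see also arXiv:2612.20477). The new step is to enforce doubly exponentially many iterations by a single bound on the probability of traces. Other borrowed ideas are credited where they are used. Appendix A contains the proofs.

## Preliminaries

**The logic.** PLTL$_f$ formulas are given by

$$\varphi ::= a \mid \neg\varphi \mid \varphi\land\varphi \mid \bigcirc\varphi \mid \varphi\,U\,\varphi \mid \circledcirc_{\bowtie p}\varphi ,$$

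where ${\bowtie}\in\{\le,\ge,<,>\}$ and $p\in[0,1]$ is a rational written in binary. An *interpretation* is a finite tree. Its nodes are labelled with *letters*, which are valuations of the variables of the formula under study. Its edges carry probabilities in $[0,1]$, which add up to 1 below each inner node. Variables and Boolean connectives are read as usual. At a node $w$:

- $\bigcirc\varphi$ holds if $w$ has children and all of them satisfy $\varphi$;
- $\varphi\,U\,\psi$ holds if $\psi$ holds, or if $\varphi$ and $\bigcirc(\varphi\,U\,\psi)$ hold;
- $\circledcirc_{\bowtie p}\varphi$ holds if the edges to the children satisfying $\varphi$ have total probability $\bowtie p$.

A *model* of $\phi$ is an interpretation whose root satisfies $\phi$. Satisfiability is ExpTime-hard (Maggi, Montali, and Peñaloza 2020).

**Complexity.** A *succinct 3CNF* consists of binary numbers $V$ and $J$ and a circuit that maps each $j<J$ to a clause over $x_1,\dots,x_V$. By repeating clauses, we assume that $J$ is a power of two. Satisfiability of succinct 3CNFs is NExpTime-complete (Papadimitriou and Yannakakis 1986).

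Every PSpace language has a public-coin interactive proof with a polynomial-time verifier. Members are accepted with probability 1 under some prover, and non-members with probability at most $1/2$ under every prover (Shamir 1992; Fürer et al. 1989).

Linear programs, and systems of weak and strict linear inequalities, are solvable in polynomial time (Schrijver 1986).

## Pessimistic Most Likely Traces

The probability of a node is the product of the probabilities on the path to it. The *trace* of a branch is its sequence of letters. We write $P_I(t)$ for the total probability of the leaves of $I$ whose branch has trace $t$.

Maggi et al. define $P_I(t)$ from one branch carrying $t$, and their procedure optimises the probability of a single branch. The two definitions agree when no trace is repeated. A pessimist, however, must add up repetitions. Replacing each subtree below the root by many copies that share its probability preserves all formulas, and makes every single branch arbitrarily unlikely.

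**Definition 1.** The *trace-first* and *model-first* values of a satisfiable formula $\phi$ are

$$\mathsf{TF}(\phi)=\max_t\ \inf_{I\models\phi}P_I(t),\qquad \mathsf{MF}(\phi)=\inf_{I\models\phi}\ \max_t P_I(t).$$

Both are 0 if $\phi$ is unsatisfiable.

The maxima exist because a model has finitely many traces, and $\mathsf{TF}(\phi)\le\mathsf{MF}(\phi)$. The value $\mathsf{TF}$ is the direct counterpart of the optimistic definition. For satisfiable $\phi$, the number $-\log_2\mathsf{MF}(\phi)$ is the supremum of the min-entropies of the trace distributions of its models. A threshold $2^{-k}$ therefore asks about $k$ bits of unpredictability.

**Example 2.** Let $\phi_0:=\neg a\land\bigcirc\neg{\bigcirc}\top\land\circledcirc_{\ge0.3}a$. Its models give a probability $x\in[0.3,1]$ to the trace $(\emptyset,\{a\})$, and $1-x$ to $(\emptyset,\emptyset)$. The optimistic value is 1, while $\mathsf{TF}(\phi_0)=0.3$ and $\mathsf{MF}(\phi_0)=0.5$.

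## Hidden States in PLTL$_f$

A trace records every variable, so PLTL$_f$ appears to have no hidden state. We show that it can nevertheless describe the following partially observed systems.

**Definition 3.** A *generator* $\mathcal G$ consists of a horizon $N$ in binary, an initial state $s_0$, and a circuit computing a function $\mathsf{next}$. States are bit strings of a fixed length, and some designated bits form the *letter* of a state.

A *plan* $\sigma$ assigns a number $\sigma(u,s)\in[0,1]$ to each word $u$ and state $s$. A run starts in $s_0$. If it is in state $s$ and has emitted a word $u$ of length $i<N$, it draws a *choice* $e\in\{0,1\}$, equal to 1 with probability $\sigma(u,s)$, and uniform *coins* $\rho\in\{0,1\}^r$. If $\mathsf{next}(i,s,e,\rho)=\bot$, the run is *dropped*. Otherwise it moves to the state $\mathsf{next}(i,s,e,\rho)$ and emits its letter.

For $|u|=N$, let $P_\sigma(u)$ be the probability of emitting $u$. We set

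$$\mathsf{TF}(\mathcal G)=\max_u\min_\sigma P_\sigma(u),\qquad \mathsf{MF}(\mathcal G)=\min_\sigma\max_u P_\sigma(u).$$

To express a generator, we give each node that represents a state an *exit* child, and write the state in the label of that child. Formulas can read the state through $\bigcirc$, but a branch that does not take the exit never shows it. Below an exit nothing is required. A model can thus spread the probability of an exit over many traces, so that none of them affects either value.

**Theorem 4.** *From a generator $\mathcal G$ one can compute in polynomial time a satisfiable formula $\phi$ and a binary number $\kappa$ such that $\mathsf{TF}(\phi)=2^{-\kappa}\mathsf{TF}(\mathcal G)$ and $\mathsf{MF}(\phi)=2^{-\kappa}\mathsf{MF}(\mathcal G)$. The formula has five probabilistic subformulas and one until.*

The lower bounds in Theorems 5, 9, and 10 all hold for formulas of this form. The first adapts the device of testing an assignment against a hidden clause (Papadimitriou and Tsitsiklis 1987). The trace spells an assignment, and the model secretly selects the clause.

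**Theorem 5.** *Given $\phi$ and $k$ in binary, it is NExpTime-hard to distinguish $\mathsf{TF}(\phi)=2^{-k}$ from $\mathsf{TF}(\phi)=0$.*

## Hardness of the Model-First Value

When the model is chosen first, it must keep all traces unlikely at once. Runs in different hidden states may emit the same trace, and then compete for the probability allowed to it.

### Exact Thresholds

We use this competition to enforce a long chain of linear constraints.

**Definition 6.** A *chain problem* consists of linear inequalities $a_j\cdot(v,v')\le\theta_j$, for $j<J$, over $v,v'\in[0,1]^d$; two partial maps $\alpha,\beta$ from coordinates to $[0,1]$; and a number $H$ in binary. All constants are dyadic rationals. A *solution* is a sequence $v_0,\dots,v_{2^H}\in[0,1]^d$ such that $v_0$ agrees with $\alpha$, $v_{2^H}$ agrees with $\beta$, and every pair $(v_{i-1},v_i)$ satisfies all the inequalities.

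The next statement lifts the hardness of iterated linear constraints by one exponential. We include a proof because we need this particular form.

**Proposition 7.** *Solvability of chain problems is 2ExpTime-hard.*

A solution has doubly exponentially many vectors, whose entries may need doubly exponentially many bits. A hidden state cannot store even one such entry. We therefore store it in a population of runs, as the fraction of them that carry the bit 1. The chain is then halved recursively, as in Savitch (1970).

By padding and scaling, assume that $d$ and $J$ are powers of two, and that all $\theta_j$ and all entries of $a_j$ lie in $[-\frac14,\frac14]$. Write $a_{j,\mathsf{in},c}$ and $a_{j,\mathsf{out},c}$ for the coefficients of coordinate $c$ of $v$ and $v'$, respectively. Besides its letter, a state holds a *role* $o\in\{\mathsf{in},\mathsf{out},\mathsf{spare}\}$, a coordinate $c$, and a bit $b$, which is 0 until set. The generator has $H+3$ steps, in three phases.

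**Start.** Two steps emit a blank letter. The first picks $c$ uniformly and picks each role with probability $1/4$, dropping the run otherwise. In the second, an $\mathsf{in}$-run sets $b=1$ with probability $\alpha(c)$ if this is defined, and sets $b=e$ if not. An $\mathsf{out}$-run does the same with $\beta$.

**Split.** Each of the next $H$ steps follows the table below. Every listed outcome has probability $1/4$, and the run is dropped with the remaining probability. The coordinate never changes.

| Role | Outcomes emitting $\mathtt L$ | Outcomes emitting $\mathtt R$ |
|---|---|---|
| $\mathsf{in}$ | keep role and bit | none |
| $\mathsf{out}$ | none | keep role and bit |
| $\mathsf{spare}$ | stay $\mathsf{spare}$; become $\mathsf{out}$ with $b=e$ | stay $\mathsf{spare}$; become $\mathsf{in}$ with $b=e$ |

**Test.** A $\mathsf{spare}$ run is dropped. Any other run picks $j<J$ uniformly. It emits $j$ with probability $\frac12+a_{j,o,c}\,b-\frac{\theta_j}{2d}$, and is dropped otherwise.

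A $\mathsf{spare}$ run makes its choice before the coins send it left or right. The end of the left half-chain therefore equals the start of the right one, although no formula compares the two subtrees.

**Example 8.** For $H=2$, the start phase fixes $v_0$ and $v_4$. The $\mathsf{spare}$ runs choose $v_2$ at the first split, $v_1$ after $\mathtt L$, and $v_3$ after $\mathtt R$. The words $\mathtt{LL},\mathtt{LR},\mathtt{RL},\mathtt{RR}$ lead to the tests of $(v_0,v_1),\dots,(v_3,v_4)$. The probability of a word ending in $j$ exceeds a fixed constant exactly when inequality $j$ fails for its pair.

**Theorem 9.** *Given $\phi$ and $k$ in binary, deciding whether $\mathsf{MF}(\phi)\le2^{-k}$ is 2ExpTime-hard.*

### Approximation

The previous reduction depends on extremely small differences. A second construction shows that even crude estimates are hard. Like Condon et al. (1997), we obtain the gap from interactive proofs.

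The trace spells a conversation between a prover and a verifier. *Checker* runs produce every conversation, and give the most probability to the accepting ones. The plan has to distribute some additional *token* runs among the conversations. Tokens move at random where the prover speaks, and the plan steers them where the verifier tosses a coin. If the prover can always win, tokens cannot be kept away from the accepting conversations. If every prover loses half of the time, the rejecting conversations have room for all the tokens. Repeating this test multiplies the gap.

**Theorem 10.** *There is an $\varepsilon>0$ such that, given $\phi$ and $k$ in binary, it is ExpSpace-hard to distinguish $\mathsf{MF}(\phi)\le2^{-k}$ from $\mathsf{MF}(\phi)\ge2^{2^{|\phi|^\varepsilon}}\cdot2^{-k}$.*

## Matching Upper Bounds

We first replace models by a finite structure. Type constructions of this kind are standard for probabilistic modal logics (see Cîrstea, Kupke, and Pattinson 2011).

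Let $\mathsf{cl}(\phi)$ contain the subformulas of $\phi$, the formulas $\top$ and $\bigcirc\top$, and $\bigcirc\psi$ for every until subformula $\psi$. The *type* of a node is the set of members of $\mathsf{cl}(\phi)$ that it satisfies. Let $\mathcal T$ be the set of types occurring in interpretations, and let $D=|\mathcal T|\le2^{O(|\phi|)}$. A type $\tau$ determines a letter $\ell(\tau)$. It is *terminal* if $\bigcirc\top\notin\tau$.

For non-terminal $\tau$, let $\mathsf{succ}(\tau)$ be the set of types in $\mathcal T$ that contain $\psi$ whenever $\bigcirc\psi\in\tau$. Let $\Delta(\tau)$ be the set of distributions $x$ on $\mathsf{succ}(\tau)$ such that, for every $\circledcirc_{\bowtie p}\psi\in\mathsf{cl}(\phi)$,

$$\sum_{\tau'\ni\psi}x(\tau')\bowtie p\quad\text{iff}\quad\circledcirc_{\bowtie p}\psi\in\tau .$$

This set is non-empty and convex. Its closure $\overline\Delta(\tau)$ is obtained by making the strict inequalities weak.

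Fix a root type $\tau_0\in\mathcal T$ containing $\phi$. A *policy* $\pi$ selects $\pi(u,\tau)\in\overline\Delta(\tau)$ for every word $u$ and non-terminal $\tau$. It defines vectors $z_\pi(u)\in[0,1]^{\mathcal T}$. For one-letter words, $z_\pi(u)$ is the unit vector of $\tau_0$ if $u=\ell(\tau_0)$, and zero otherwise. For longer words,

$$z_\pi(ua)(\tau')=\sum_{\tau\text{ non-terminal}}z_\pi(u)(\tau)\,\pi(u,\tau)(\tau')\quad\text{if }\ell(\tau')=a,\tag{1}$$

and the other entries are 0. Let $P_\pi(t)$ be the sum of the terminal entries of $z_\pi(t)$. For a finite set $C$ of traces, put

$$\gamma(C)=\min_\pi\max_{t\in C}P_\pi(t),\qquad\gamma(\emptyset)=0 .$$

**Proposition 11.** *The set $\mathcal T$ is computable in time $2^{O(|\phi|)}$. Each of its types is the root type of a* short tree*, whose branches have at most $D$ nodes. For finite $C$, the vectors $(P_\pi(t))_{t\in C}$ form a polytope. It is the closure of the set of vectors $(P_I(t))_{t\in C}$, where $I$ has root type $\tau_0$. The value $\gamma(C)$ and a policy attaining it are computable in time polynomial in $2^{|\phi|}$ and the total length of $C$.*

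Let $g$ be the infimum of $\max_tP_I(t)$ over interpretations with root type $\tau_0$. Then $\mathsf{MF}(\phi)$ is the least $g$ over all choices of $\tau_0$. Fix an integer $m\ge1$, put $\lambda=1/m$ and $L=4mD$, and let $W$ be the set of traces of length at most $L$. Longer traces can be ignored, because a model can end its long branches early, at lengths that carry little probability.

**Proposition 12.** $\max(g,\lambda)=\max(\gamma(W),\lambda)$.

The set $W$ is still exponentially too large to list. However, fewer than $m$ traces have probability above $\lambda$ under a given policy. They can be found by following likely prefixes, as in de la Higuera and Oncina (2011). This allows a deterministic version of the reweighting method of Clarkson (1995).

> **Algorithm 1:** Computing $\max(\gamma(W),\lambda)$.
>
> Give every trace in $W$ weight 1, and set $\mathit{best}\gets\lambda$.
>
> Repeat $T=4m\lceil\log_2|W|\rceil+1$ times:
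> 1. Let $\Omega$ be the total weight, and let $C$ be the set of traces of weight at least $\Omega/(2m^2)$.
> 2. Compute $\gamma(C)$ and a policy $\pi$ attaining it.
> 3. Set $\mathit{best}\gets\max(\mathit{best},\gamma(C))$.
> 4. Double the weight of every $t\in W$ with $P_\pi(t)>\mathit{best}$.
>
> Return $\mathit{best}$.

**Theorem 13.** *The numbers $\max(\mathsf{MF}(\phi),1/m)$ and $\max(\mathsf{TF}(\phi),1/m)$ are computable in time polynomial in $2^{|\phi|}$ and $m$.*

The same structure gives the remaining upper bounds.

**Theorem 14.** *Let $k$ be given in binary.*

*(a) Deciding $\mathsf{TF}(\phi)\ge2^{-k}$ and deciding $\mathsf{TF}(\phi)>0$ are in NExpTime.*

*(b) Distinguishing $\mathsf{MF}(\phi)\le2^{-k}$ from $\mathsf{MF}(\phi)\ge2\cdot2^{-k}$ is in ExpSpace.*

*(c) $\mathsf{MF}(\phi)$ is either 0 or at least $2^{-2^{O(|\phi|)}}$. It is rational and computable in doubly exponential time.*

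**Corollary 15.** *The following problems are complete for the stated classes. Here $k$ and the fraction $p>0$ are written in binary, and $G=G(|\phi|)$ is any function with $2\le G\le2^{2^{|\phi|^\varepsilon}}$, for the $\varepsilon$ of Theorem 10.*

| Problem | Class |
|---|---|
| $\mathsf{TF}(\phi)\ge p$; likewise $\mathsf{MF}(\phi)\ge p$ | ExpTime |
| $\mathsf{TF}(\phi)\ge2^{-k}$; likewise $\mathsf{TF}(\phi)>0$ | NExpTime |
| $\mathsf{MF}(\phi)\le2^{-k}$ versus $\mathsf{MF}(\phi)\ge G\cdot2^{-k}$ | ExpSpace |
| $\mathsf{MF}(\phi)\le2^{-k}$ | 2ExpTime |

## Conclusions

We have classified the two pessimistic versions of the most likely trace problem in PLTL$_f$. Exponential time suffices for thresholds that are at worst exponentially small. For thresholds $2^{-k}$ with $k$ in binary, the order of the quantifiers makes the difference between NExpTime and 2ExpTime, and approximation lowers the latter only to ExpSpace. The lower bounds rest on the ability of a formula to inspect branches that a trace does not take.

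Our constructions place probabilistic constructors under an until, so they do not apply to the fragment PLTL$_f^0$ of Maggi et al. It would be useful to identify larger fragments in which states cannot be hidden.

## References

Alman, A.; Maggi, F. M.; Montali, M.; and Peñaloza, R. 2022. Probabilistic declarative process mining. *Information Systems* 109:102033.

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. In *Proc. ICALP*.

Casacuberta, F., and de la Higuera, C. 2000. Computational complexity of problems on probabilistic grammars and transducers. In *Proc. ICGI*.

Cîrstea, C.; Kupke, C.; and Pattinson, D. 2011. EXPTIME tableaux for the coalgebraic μ-calculus. *Logical Methods in Computer Science* 7(3).

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2).

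Condon, A.; Feigenbaum, J.; Lund, C.; and Shor, P. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Computing* 26(2).

De Giacomo, G., and Vardi, M. Y. 2013. Linear temporal logic and linear dynamic logic on finite traces. In *Proc. IJCAI*.

de la Higuera, C., and Oncina, J. 2011. Finding the most probable string and the consensus string: an algorithmic study. In *Proc. IWPT*.

Fremont, D. J.; Donzé, A.; and Seshia, S. A. 2017. Control improvisation. arXiv:1704.06319.

Fürer, M.; Goldreich, O.; Mansour, Y.; Sipser, M.; and Zachos, S. 1989. On completeness and soundness in interactive proof systems. *Advances in Computing Research* 5.

Maggi, F. M.; Montali, M.; and Peñaloza, R. 2020. Temporal logics over finite traces with uncertainty. In *Proc. AAAI*. Full version: arXiv:1903.04940.

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).

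Papadimitriou, C. H., and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71(3).

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Computer and System Sciences* 4(2).

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Shamir, A. 1992. IP = PSPACE. *J. ACM* 39(4).

Siegelmann, H. T., and Sontag, E. D. 1995. On the computational power of neural nets. *J. Computer and System Sciences* 50(1).

arXiv:2612.20477. On the termination of linear constraint loops. Preprint.

arXiv:2612.43040. Continuous reachability in Petri nets with ordered data. Preprint.

## Appendix A: Proofs

### Proof of Theorem 4

We divide each step of $\mathcal G$ into $r+1$ moves, which draw the bits of $e\rho$ one at a time. A *configuration* $q=(i,s,w,b')$ consists of a time, a state or $\bot$, the bits $w$ drawn in the current step, and the last bit drawn. The initial configuration is $(0,s_0,\epsilon,0)$.

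We call $q$ *dropped* if $s=\bot$, and *final* if $s\ne\bot$ and $i=N$. Any other $q$ is a *choice* configuration if $w$ is empty, and a *chance* configuration if not. In these two cases it has, for $b\in\{0,1\}$, the successor

$$q^b=\begin{cases}(i,s,wb,b)&\text{if }|w|<r,\\ (i+1,\mathsf{next}(i,s,e,\rho),\epsilon,b)&\text{if }|w|=r\text{ and }wb=e\rho.\end{cases}$$

Take a polynomial-size circuit $K$ that computes from $q$ its kind, the letter of $s$ (all zeros if $s=\bot$), and $q^0,q^1$.

The variables of $\phi$ are $\mathsf{exit}$, $\mathsf{end}$, one variable for each bit of a letter, and one *hidden* variable for each input and gate of $K$. For hidden $y$, put $\hat y:=\neg{\bigcirc}\neg(\mathsf{exit}\land y)$. The values $\hat y$ of the inputs define the configuration *carried* by a node. We use three more abbreviations:

- $\mathsf{st}:=\neg\mathsf{exit}\land\neg\mathsf{end}$;
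- $\mathsf{st}_b$ says that $\mathsf{st}$ holds and the last bit of the carried configuration is $b$;
- $\eta$ says that the node is a leaf with label $\{\mathsf{end}\}$.

Let $\chi$ be the conjunction of the following conditions.

1. All hidden variables are false, the values $\hat y$ form a correct evaluation of $K$, and the letter variables spell the letter computed by $K$.
2. If the configuration is dropped, then $\bigcirc\mathsf{exit}$. Otherwise $\circledcirc_{\ge1/2}\mathsf{exit}$.
3. If it is final, then $\circledcirc_{\ge1/2}\eta$.
4. If it is a choice or chance configuration, then $\circledcirc_{\ge1/2}\mathsf{st}$, and
$$(\hat f\to\bigcirc(\mathsf{st}_b\to\hat y))\land(\neg\hat f\to\bigcirc(\mathsf{st}_b\to\neg\hat y))$$
holds for each $b$ and each input $y$, where $f$ is the gate computing bit $y$ of $q^b$.
5. If it is a chance configuration, then $\circledcirc_{\ge1/4}\mathsf{st}_0\land\circledcirc_{\ge1/4}\mathsf{st}_1$.

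Set $\phi:=\mathsf{st}\land\mathsf{init}\land(\chi\,U\,\neg\mathsf{st})$, where $\mathsf{init}$ says that the initial configuration is carried. Let $\kappa=(r+1)N+1$. With $u_0$ the letter of $s_0$, associate to each word $u=u_1\cdots u_N$ the trace

$$t_u=u_0^{\,r+1}\cdots u_{N-1}^{\,r+1}\,u_N\,\{\mathsf{end}\}.$$

*From models to plans.* Let $I\models\phi$. Call a node *live* if it has positive probability and all nodes on its path, itself included, satisfy $\mathsf{st}$. Live nodes satisfy $\chi$. The formulas $\mathsf{exit},\eta,\mathsf{st}_0,\mathsf{st}_1$ are mutually exclusive, so the probability bounds that apply at such a node hold with equality.

Hence a live choice or chance node carrying $q$ passes exactly half of its probability to live children, which carry $q^0$ or $q^1$. At a chance node the two shares are equal. A final node passes half to $\eta$-leaves and half to exits. A dropped node passes everything to exits.

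Consider the live choice nodes with state $s$ whose path spells the emitted word $u$. Define $\sigma(u,s)$ as the total probability of their $\mathsf{st}_1$-children divided by that of their $\mathsf{st}$-children, and arbitrarily if there are no such nodes. By induction on $i$, the live nodes at depth $(r+1)i$ with word $u$ and state $s$ have total probability $2^{-(r+1)i}$ times the probability that $\mathcal G$, under $\sigma$, emits $u$ and reaches $s$. Therefore

$$P_I(t_u)=2^{-\kappa}P_\sigma(u)\quad\text{for all }u.\tag{2}$$

*From plans to models.* Given $\sigma$ and $n\ge1$, unfold the configurations into a tree with the probabilities just described, omitting edges of probability 0. Give each configuration node one exit child, labelled with $\mathsf{exit}$ and the hidden variables that are true in the evaluation of $K$. Below each exit attach $n$ paths of distinct lengths, each with probability $1/n$. The result is a model of $\phi$ that satisfies (2).

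Every trace of this model other than the $t_u$ contains an exit. The exits at a given depth have total probability at most 1, and only one path below each has the right length. So such a trace has probability at most $1/n$.

The first direction gives $\ge$ in both claimed equalities. The second gives $\le$ as $n\to\infty$. ∎

### Proof of Theorem 5

Given a succinct 3CNF, build the following generator. In the first $\log_2J$ steps it emits blanks and stores its choices as the number of a clause. It then emits $V$ uniform bits $x_1,\dots,x_V$, recording whether one of them satisfies that clause. In the last step it drops the run if none does.

The word spelling $x$ has probability $2^{-V}$ times the probability that the chosen clause is satisfied by $x$. The minimum over plans is $2^{-V}$ if $x$ satisfies all clauses, and 0 otherwise. Apply Theorem 4 and take $k=\kappa+V$. ∎

### Proof of Proposition 7

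Write $x^+=\max(x,0)$, applied to vectors coordinatewise. We first simulate a machine by iterating a map $x\mapsto(Ax)^+$, using the stack encoding of Siegelmann and Sontag (1995). We then replace the maximum by a primal–dual certificate. A certificate of this kind is also used in arXiv:2612.43040.

*The iteration.* A 2ExpTime language is decided by a deterministic machine with two binary stacks within $2^{2^{p(n)}}$ steps, for a polynomial $p$. We assume that it never pops an empty stack, reads the top of an empty stack as 0, and idles after halting.

Encode a stack $b_1b_2\cdots$, top first, by $y=\sum_i(2b_i+1)4^{-i}\in[0,1)$. Its top bit is $(4y-2)^+-(4y-3)^+$. Pushing $b$ gives $(y+2b+1)/4$, and popping $b$ gives $4y-2b-1$. Represent a machine configuration by the two codes $y_1,y_2$ and an indicator $c_q$ for each control state $q$.

One step is computed in four layers, each of which also copies a constant 1. The first copies the configuration and computes $(4y_i-2)^+$ and $(4y_i-3)^+$. For each triple $\xi=(q,b_1,b_2)$, the quantity

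$$n_\xi=c_q+[\text{top of stack 1 is }b_1]+[\text{top of stack 2 is }b_2]-3$$

is linear in this layer. It equals 0 for the actual triple and is at most $-1$ for all others.

The second layer computes $(n_\xi+1)^+$ and $(3n_\xi+f_{\xi,i}(y_i))^+$, where $f_{\xi,i}$ is the affine update that $\xi$ prescribes for stack $i$. Since $f_{\xi,i}<3$ on $[0,1)$, these values vanish except at the actual triple, where they are 1 and the new codes. The third layer forms the new configuration by taking sums. The fourth copies it.

Place the layers in one vector, with the fourth feeding the first. This gives a dyadic matrix $A$. Let $\bar x$ hold the initial configuration and the constant 1 in the fourth layer, and zeros elsewhere. Under $x\mapsto(Ax)^+$, only one layer is non-zero at a time.

Put $H=2^{p(n)}+2$ and $M=2^H$. The machine accepts iff the $M$-th iterate of $\bar x$ is 0 at the coordinate $\mathsf{rej}$, the fourth-layer indicator of the rejecting state. Scaling $A$ or $\bar x$ by a positive number preserves this. We may thus assume that $\|\bar x\|_1\le1$ and that every column of $A$ has $\ell_1$-norm at most $1/4$.

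*The chain.* Let $v_i=(x_i,u_i,h_i)$, where $u_i$ has the dimension of $x_i$, $h_i$ is a scalar, and all entries lie in $[0,1]$. For $1\le i\le M$, require

$$\begin{aligned}p_i&:=x_i-Ax_{i-1}\ge0,\\ q_i&:=\tfrac12\mathbf 1+A^{\mathsf T}u_i-u_{i-1}\ge0,\\ h_i&=h_{i-1}+\tfrac12\mathbf 1\cdot x_i+(u_i-u_{i-1})\cdot A\bar x .\end{aligned}$$

These constraints are linear because $\bar x$ is a constant. The boundary conditions are $x_0=\bar x$, $u_M=0$, $h_0=h_M=\frac12$, and $x_M(\mathsf{rej})=0$. Using $x_0=\bar x$ and $u_M=0$, telescoping gives

$$\sum_{i=1}^M(u_{i-1}\cdot p_i+q_i\cdot x_i)=\tfrac12\sum_{i=1}^M\mathbf 1\cdot x_i-u_0\cdot A\bar x=h_M-h_0.\tag{3}$$

In a solution, the right side of (3) is 0. All products on the left are non-negative, so they vanish. Every coordinate of $u_{i-1}+q_i=\frac12\mathbf 1+A^{\mathsf T}u_i$ is at least $1/4$. Hence in every coordinate $p_i$ or $x_i$ is 0, which means $x_i=(Ax_{i-1})^+$. Since $x_M(\mathsf{rej})=0$, the machine accepts.

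Conversely, suppose that it accepts, and let the $x_i$ be the true iterates, so that $\|x_i\|_1\le4^{-i}$. Going backwards from $u_M=0$, let $u_{i-1}$ agree with $\frac12\mathbf 1+A^{\mathsf T}u_i$ where $x_i$ is positive, and be 0 elsewhere. Its entries lie in $[0,\frac34]$, both inequalities hold, and all products in (3) vanish.

Define $h_i$ by its recurrence from $h_0=\frac12$. Then $h_M=\frac12$ by (3). Finally,

$$h_i-\tfrac12=\tfrac12\sum_{j=1}^i\|x_j\|_1+(u_i-u_0)\cdot A\bar x\ \in\ \left[-\tfrac14,\ \tfrac16+\tfrac14\right],$$

so $h_i\in[0,1]$. This is a solution. ∎

### Proof of Theorem 9

Let $\mathcal G$ be the generator built from a chain problem in the main text. All its probabilities are dyadic, so it has a polynomial-size circuit.

Fix a plan and ignore the two initial blanks. For $w\in\{\mathtt L,\mathtt R\}^h$, the probability of emitting $w$ and then having a given role and coordinate is $\mu_h=4^{-h-1}/d$. This holds for $h=0$. It is preserved because, for each of the two letters, each role is produced by exactly one outcome in the table.

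Let $\mathsf{in}_w(c)$ and $\mathsf{out}_w(c)$ be the fractions of these runs, in the respective roles, that have $b=1$. For $h<H$, let $\mathsf{mid}_w(c)$ be the probability that a $\mathsf{spare}$ run with coordinate $c$ chooses $e=1$ after $w$. The table gives

$$\mathsf{in}_{w\mathtt L}=\mathsf{in}_w,\qquad\mathsf{out}_{w\mathtt L}=\mathsf{mid}_w=\mathsf{in}_{w\mathtt R},\qquad\mathsf{out}_{w\mathtt R}=\mathsf{out}_w .$$

Consequently there are vectors $v_0,\dots,v_{2^H}$ such that the $i$-th word $w$ of length $H$, in lexicographic order, has $(\mathsf{in}_w,\mathsf{out}_w)=(v_{i-1},v_i)$. The start phase makes the end vectors agree with $\alpha$ and $\beta$.

Conversely, every sequence in $[0,1]^d$ with such end vectors arises from a plan. Indeed, the plan sets the unspecified coordinates of the end vectors freely, and each inner vector is the freely chosen $\mathsf{mid}_w$ of exactly one word $w$.

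For the $i$-th word $w$, summing over the $2d$ pairs of a role $\mathsf{in}$ or $\mathsf{out}$ and a coordinate gives

$$P_\sigma(wj)=\frac{\mu_H}{J}\bigl(d+a_j\cdot(v_{i-1},v_i)-\theta_j\bigr).$$

All other words have probability 0. The minimum defining $\mathsf{MF}(\mathcal G)$ is attained, by compactness. Thus $\mathsf{MF}(\mathcal G)\le d\mu_H/J=4^{-H-1}/J$ iff the chain problem has a solution. Proposition 7 and Theorem 4 finish the proof, with $k=\kappa+2H+2+\log_2J$. ∎

### Proof of Theorem 10

*The game.* Pad a given ExpSpace language exponentially to obtain a PSpace language. Take its interactive proof as in the Preliminaries, with messages of fixed lengths. Let the prover finally append the computation table of the verifier on the conversation. The Cook–Levin clauses, which say that this table is correct and accepting, form a succinct 3CNF $F$. Its description is computable in time polynomial in the unpadded input.

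The variables $x_1,\dots,x_V$ of $F$ are set in order, each by the prover or by a fair coin, and a polynomial-size circuit tells which. On a positive instance the prover can satisfy $F$ for all outcomes of the coins. On a negative instance every prover fails with probability at least $1/2$.

*One round.* A round of the generator has $V+1$ steps. The first emits a blank and ignores the current state and choice. The run becomes a checker for clause $j$ with probability $1/(2J)$ for each $j$, becomes a token with probability $1/(4J)$, and is dropped otherwise.

The other steps emit $x_1,\dots,x_V$. A checker emits uniform bits, and is dropped in the last step if its clause is false. A token emits a uniform bit at prover positions, and emits its choice $e$ at coin positions.

For a bit string $u$, let $w(u)$ be $2^{|u|}$ times the probability that a token begins by emitting $u$. Then $w(\epsilon)=1$. At a prover position, $w(u0)=w(u1)=w(u)$. At a coin position, $w(u0)+w(u1)=2w(u)$, and the plan can choose any non-negative split. If $x$ satisfies $\mathsf{sat}(x)$ clauses, the round emits $x$ with probability

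$$2^{-V-1}\cdot\frac{\mathsf{sat}(x)+w(x)/2}{J}.\tag{4}$$

On a positive instance, fix any plan. Follow the winning prover at prover positions, and at coin positions take a bit that does not decrease $w$. The resulting $x$ has $\mathsf{sat}(x)=J$ and $w(x)\ge1$. So (4) is at least $2^{-V-1}(1+\frac1{2J})$.

On a negative instance, let $f(u)$ be the least probability of failure that a prover can achieve from $u$. This is the minimum of $f(u0)$ and $f(u1)$ at prover positions, and their mean at coin positions. Let the plan split $w$ in proportion to $f(u0)$ and $f(u1)$, and arbitrarily if both are 0. Since $f(\epsilon)\ge\frac12$, induction gives $w(u)\le2f(u)$ for all $u$. For complete $x$, we get $w(x)/2\le f(x)\le J-\mathsf{sat}(x)$. So (4) is at most $2^{-V-1}$ for every $x$.

*Repetition.* Let $n\ge2$ bound the size of the description of the game. Let $\mathcal G$ play $R=2J\cdot2^n$ rounds. Each round starts by forgetting the state. Hence, conditioned on the word emitted earlier, it behaves as a single round under some plan.

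On a negative instance, repeating the plan above gives $\mathsf{MF}(\mathcal G)\le2^{-(V+1)R}$. On a positive instance, choosing the word round by round gives

$$\mathsf{MF}(\mathcal G)\ge2^{-(V+1)R}\left(1+\tfrac1{2J}\right)^R\ge2^{-(V+1)R}\cdot2^{2^n}.$$

The formula from Theorem 4 has size at most $n^c$ for an absolute constant $c$. Take $\varepsilon=1/c$ and $k=\kappa+(V+1)R$. ∎

### Proof of Proposition 11

The type of a node is determined by its letter and by the $\bigcirc$- and $\circledcirc$-formulas of $\mathsf{cl}(\phi)$ that it satisfies. This has three consequences.

1. Replacing a subtree by another with the same root type preserves the types of its ancestors.
2. The children of a node of non-terminal type $\tau$ induce a distribution in $\Delta(\tau)$.
3. Let $\tau\in\mathcal T$ be non-terminal and $x\in\Delta(\tau)$. A node with letter $\ell(\tau)$ and one child of each type $\tau'\in\mathsf{succ}(\tau)$, with probability $x(\tau')$, has type $\tau$.

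For the third, note that $\tau$ occurs in some interpretation. So for every $\bigcirc\psi\in\mathsf{cl}(\phi)\setminus\tau$, some type in $\mathsf{succ}(\tau)$ lacks $\psi$.

*Computing the types.* Let $\mathcal T_i$ be the set of root types of trees whose branches have at most $i$ nodes. The set $\mathcal T_1$ has one type for each letter. A candidate $\tau\subseteq\mathsf{cl}(\phi)$ containing $\bigcirc\top$ belongs to $\mathcal T_{i+1}$ iff:

- its Boolean and until formulas agree with its other members;
- among its admissible successors in $\mathcal T_i$, one lacks $\psi$ for each $\bigcirc\psi\in\mathsf{cl}(\phi)\setminus\tau$;
- its linear system has a solution supported on these successors.

Each test takes time $2^{O(|\phi|)}$. The set $\mathcal T_{i+1}$ depends only on $\mathcal T_i$, and the sequence increases. It therefore reaches $\mathcal T$ by stage $D$.

*Interpretations and policies.* Given $I$, let $\pi(u,\tau)$ be the average of the child distributions at the nodes with label sequence $u$ and type $\tau$, weighted by the probabilities of these nodes. If their total probability is 0, choose any element of $\Delta(\tau)$. By convexity, $\pi(u,\tau)\in\Delta(\tau)$. By induction, $z_\pi(u)(\tau)$ is that total probability. Hence $P_\pi=P_I$.

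Conversely, suppose that $\pi$ takes its values in the sets $\Delta(\tau)$. Unfold it using the third consequence, to a depth beyond all lengths in $C$, and finish with short trees. The result has root type $\tau_0$ and agrees with $P_\pi$ on $C$. Every policy is a limit of such policies on the finitely many relevant arguments, and $P_\pi(t)$ is continuous in them.

*The linear program.* For each prefix $u$ of a trace in $C$, introduce variables for $z_\pi(u)(\tau)$ and for the products $z_\pi(u)(\tau)\,\pi(u,\tau)(\tau')$. Equation (1) is linear in these variables. So are the constraints of $\overline\Delta(\tau)$ after multiplication by $z_\pi(u)(\tau)$.

A solution gives back a policy by division. Where the divisor is 0, and on all other words, use a fixed vertex of $\overline\Delta(\tau)$, which we call the *default*. Thus the vectors $(P_\pi(t))_{t\in C}$ form a linear image of a polytope. In particular they form a closed set, and $\gamma(C)$ is the value of a linear program of the stated size. ∎

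### Proof of Proposition 12

Proposition 11 gives $\gamma(W)\le g$. If $\tau_0$ is terminal, both numbers are 1. Otherwise let $I$ have root type $\tau_0$, and put $c=\max(\lambda,\max_{t\in W}P_I(t))$. By Proposition 11, it suffices to prove $g\le c$.

For $1\le j\le4m$, let *window $j$* consist of the traces with length in $((j-1)D,jD]$. Fewer than $2m$ windows have total probability above $\lambda/2$. Select $2m$ of the others.

For each selected $j$, obtain $I_j$ from $I$ by replacing the subtree at every node of depth $(j-1)D$ with a short tree of the same type. Here the root has depth 0. In $I_j$, traces before window $j$ keep their probabilities, and traces after it do not occur.

Identify the roots of the trees $I_j$, and divide the probabilities of the root edges by $2m$. The root keeps the same $\bigcirc$-formulas, and keeps the same $\circledcirc$-formulas because $\Delta(\tau_0)$ is convex. So it has type $\tau_0$. The new trace distribution is the mean of the $P_{I_j}$.

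A trace in a selected window now has probability at most $\frac1{2m}+\frac\lambda2=\lambda$. Any other trace $t\in W$ has probability at most $P_I(t)$. Traces outside $W$ have probability 0. Hence $g\le c$. ∎

### Proof of Theorem 13

If no type contains $\phi$, both values are 0. Otherwise, for $\mathsf{MF}$, run Algorithm 1 for each $\tau_0$ and take the least result. By Proposition 12, it remains to analyse the algorithm.

*Correctness.* At all times $\lambda\le\mathit{best}\le\max(\gamma(W),\lambda)$. Suppose that the algorithm ends with $\mathit{best}<\gamma(W)$, so that $\gamma(W)>\lambda$.

Take a policy optimal for $W$, and let $B$ be the set of traces in $W$ to which it gives probability $\gamma(W)$. Then $|B|<m$. Moreover, $\gamma(B)=\gamma(W)$. Otherwise, a small move within the polytope of Proposition 11, towards a policy optimal for $B$, would lower the maximum over $W$.

It follows that every iteration doubles the weight of a member of $B$. Some member thus ends with weight at least $2^{T/m}$.

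On the other hand, an iteration doubles fewer than $m$ weights, since each trace concerned has probability above $\lambda$. None of these traces is in $C$, so each has weight below $\Omega/(2m^2)$. The total weight therefore grows by a factor of at most $1+\frac1{2m}$. Hence

$$2^{T/m}\le|W|\exp\!\left(\tfrac{T}{2m}\right).$$

Since $1-\frac1{2\ln2}>\frac14$, this gives $T\le4m\log_2|W|$, a contradiction.

*Running time.* The numbers $T$, $L$, and $|C|\le2m^2$ are polynomial in $2^{|\phi|}$ and $m$. If $|W|\le2m^2$, we list $W$. Otherwise no trace of weight 1 belongs to $C$, and we store only the at most $mT$ larger weights. Step 2 is covered by Proposition 11.

For Step 4, extend words letter by letter up to length $L$, keeping only those with $\|z_\pi(u)\|_1>\lambda$. Fewer than $m$ words of each length are kept, and they include all prefixes of the traces sought. The vectors arise from a solution of the linear program by at most $L$ applications of the default transitions. Their bit length is therefore polynomial.

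*The trace-first value.* By Proposition 11, $\inf_{I\models\phi}P_I(t)$ is the least value of $\gamma(\{t\})$ over all $\tau_0$. If it is positive, then $t$ occurs in a short model, so $|t|\le D$. If it exceeds $\lambda$, then $P_\pi(t)>\lambda$ also holds for the default policy from any fixed $\tau_0$. List the traces with these two properties as in Step 4, and evaluate each. ∎

### Proof of Theorem 14

**(a)** Check that $\phi$ is satisfiable. Guess a trace of length at most $D$, evaluate it as in the last paragraph, and compare the result with the threshold.

**(b)** Accept if $\phi$ is unsatisfiable. Otherwise put $m=2^k$ and $\delta=\lambda/(2LD)$, and guess $\tau_0$. Call the following procedure on the unit vector of $\tau_0$ with $i=1$. Its arguments are a vector $z$ and the length $i$ of the current word. The word itself is not stored.

1. Reject if the terminal entries of $z$ add up to more than $\lambda$.
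2. Return if $\|z\|_1\le\lambda$ or $i=L$.
3. Guess $z'\in[0,1]^{\mathcal T}$ whose entries are multiples of $\delta$. Check by linear programming that there are $x_\tau\in\overline\Delta(\tau)$, for the non-terminal $\tau$, with $z'\le\sum_\tau z(\tau)x_\tau\le z'+\delta\mathbf 1$. Reject if there are none.
4. Split $z'$ according to the letters of the types. Call the procedure on each part with $i+1$, treating a part of largest norm last.

Accept if the initial call returns.

The last call in Step 4 reuses the space of its caller. Every other call has at most half the norm of its caller. So at most $k+1$ calls are stored at once, each in space polynomial in $2^{|\phi|}$ and $k$.

If $\mathsf{MF}(\phi)\le\lambda$, then some $\tau_0$ has a policy $\pi$ with $P_\pi\le\lambda$ on $W$. Follow $\pi$ and round down in Step 3. The vector at each word $u$ is at most $z_\pi(u)$, so no call rejects.

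Conversely, the witnesses $x_\tau$ of an accepting computation define a policy $\pi$, which we complete with defaults. The map in (1) does not increase $\ell_1$-distances, and each rounding adds an error of at most $D\delta$. So the vector at a visited word $u$ is within $LD\delta=\lambda/2$ of $z_\pi(u)$.

Every $t\in W$ is either visited and passes Step 1, or extends a visited word whose vector has norm at most $\lambda$. In both cases $P_\pi(t)\le\frac32\lambda$. By Proposition 12, $\mathsf{MF}(\phi)\le\frac32\lambda<2\lambda$. Savitch's theorem removes the nondeterminism.

**(c)** Let $Y_0$ be the set of terminal types. Obtain $Y_{i+1}$ from $Y_i$ by adding each non-terminal $\tau$ for which $\min\{x(Y_i):x\in\overline\Delta(\tau)\}$ is positive. The sequence is stable from $Y=Y_D$ on.

Suppose that $\tau_0\notin Y$. Every type outside $Y$ has a distribution that avoids $Y$, so some policy has $P_\pi=0$ everywhere. Proposition 12 gives $g\le1/m$ for all $m$, and thus $g=0$.

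Suppose that $\tau_0\in Y$. Let $p$ be the least of the positive minima above, or 1 if there are none. These minima are values of linear programs of size $2^{O(|\phi|)}$, so $p\ge2^{-2^{O(|\phi|)}}$. Every policy reaches a terminal type within $D$ steps with probability at least $p^D$. There are only $2^{2^{O(|\phi|)}}$ traces of length at most $D+1$. Hence $g\ge2^{-2^{O(|\phi|)}}$.

The set $Y$ and this lower bound are computable in exponential time. If $\mathsf{MF}(\phi)\ne0$, apply Theorem 13 with $1/m$ below the bound. ∎

### Proof of Corollary 15

The second row follows from Theorems 5 and 14(a), and the third from Theorems 10 and 14(b). The fourth follows from Theorem 9 and from Theorem 13 with $m=2^k$. Membership in the first row is Theorem 13 with $m=\lfloor1/p\rfloor+1$.

For hardness in the first row, take a formula $\psi$ and a fresh variable $\mathsf{end}$. Let $\phi$ say that the root has the empty label and satisfies $\circledcirc_{\ge1/2}\eta\land\circledcirc_{\ge1/2}(\neg\mathsf{end}\land\psi)$, where $\eta$ describes a leaf labelled $\{\mathsf{end}\}$. Then $\phi$ is satisfiable iff $\psi$ is, and every model of $\phi$ gives probability $1/2$ to the trace $(\emptyset,\{\mathsf{end}\})$. So each of the two values is at least $1/2$ iff $\psi$ is satisfiable. ∎
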